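\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A lower bound on the summed interspike interval correlations
of adapting perfect integrate-and-fire neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adaptation currents lower the firing rate of a neuron by a fraction $F$
and correlate its interspike intervals. We ask how negative the sum
$\Sigma$ of all serial correlation coefficients can be for a given $F$.
We consider a perfect integrate-and-fire neuron driven by white noise,
with a single adaptation variable that is released as an inhibitory
current, at a rate that does not decrease with its value. For exponential
adaptation of any strength and time scale, we prove that $\Sigma\ge-F$ at
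every noise intensity. The same bound holds for all smooth release laws
in our class when $F\le1/4$. We also construct two-rate release laws
that, at weak noise, come arbitrarily close to $-\min(F,1/2)$ or go below
it, and so pass the known high-rate limit for exponential adaptation. The
infimum of $\Sigma$ is thereby determined exactly for $F\le1/4$ and for
$F\ge1/2$, and within a factor $8/7$ in between.
\end{abstract}

\maketitle

\section{Introduction}

In many neurons each spike leaves behind an inhibitory current, and this
feedback has two readily measured consequences \cite{benda,liu,avila}.
Under a constant stimulus the firing rate falls from an unadapted value
$f_0$ to a stationary value $f_{\rm ss}$, which defines the degree of
adaptation $F=(f_0-f_{\rm ss})/f_0$. In addition, the interspike
intervals (ISIs) become correlated. For a rate code, the serial
correlation coefficients $\rho_k$ matter through their sum, because the
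asymptotic Fano factor and the coefficient of variation are related by
\cite{cox}
\begin{equation}\label{fano}
 {\rm FF}_\infty={\rm CV}^2\,(1+2\Sigma),\qquad
 \Sigma=\sum_{k=1}^\infty\rho_k .
\end{equation}
Hence $\Sigma\ge-1/2$. Sums near $-0.3$ have been reported in cortex
\cite{farkhooi}, and sums close to $-1/2$ in electroreceptors (see
\cite{ratnam} and the discussion in \cite{sl}).

Analytical work on these correlations in integrate-and-fire (IF) neurons
has relied mainly on two expansions. Using a hidden Markov description
\cite{vreeswijk}, Urdapilleta obtained all $\rho_k$ to first order in the
adaptation strength, at any noise intensity \cite{u2011,u2016}. Schwalger,
Lindner, and their collaborators obtained them for weak noise, at any
adaptation strength \cite{sfbl,sl,shiau,ramlow}. In particular, for
exponential adaptation at high firing rates they found a limit [Eq.~(11)
of \cite{sl}] which for the perfect IF neuron reads
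\begin{equation}\label{sllimit}
 \Sigma\simeq-\tfrac12+\tfrac12(1-F)^2=-F+\tfrac12F^2 .
\end{equation}
Outside these regimes the correlations have been computed numerically,
for exponential and for power-law currents \cite{braun}.

Our starting point is an observation in \cite{u2011}. In the perfect IF
neuron, weak adaptation reduces the spike-count variance in two ways: it
reshapes single intervals, and it correlates different intervals. The two
contributions vary with the firing rate, but their sum does not. The
first-order theory cannot tell how large the contribution of correlations
may become when adaptation is not weak. Nor do the two expansions tell
whether strong noise, or a different time course of the current, can push
$\Sigma$ far beyond Eq.~(\ref{sllimit}).

In this work we bound this contribution without any expansion. We keep
the perfect IF neuron with white noise and a single adaptation variable,
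and we allow a general monotone law for the release of the adaptation
current (Sec.~\ref{model}). We prove that
\begin{equation}\label{main}
 \sum_{k=1}^\infty\rho_k\ \ge\ -\frac{f_0-f_{\rm ss}}{f_0}
\end{equation}
at every input and noise intensity in two cases: for a class of laws that
contains exponential adaptation, with any $F$, and for all admissible
laws, with $F\le1/4$. In the remaining cases we prove it with an extra
factor $8/7$. We then construct two-rate laws which show that, among all
admissible laws, the right-hand side of Eq.~(\ref{main}) cannot be raised
for any $F\le1/2$. In the last part we translate these results into
bounds on the spike-count variance of shuffled trains.

\section{Theoretical framework}

\subsection{Basic model}\label{model}

Between spikes, the potential $V$ and the adaptation variable $x$ obey
\begin{equation}\label{sde}
 dV=[\mu-a(x)]\,dt+\sqrt{2D}\,dW,\qquad dx=-a(x)\,dt ,
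\end{equation}
where $W$ is a standard Wiener process. When $V$ reaches $V_{\rm thr}$, a
spike is emitted, $V$ is reset to $V_{\rm thr}-L$, and $x$ increases by
$\alpha$. The parameters $\mu$, $D$, $L$, and $\alpha$ are arbitrary
positive numbers. Thus $x$ is a store of inhibitory charge, measured in
units of voltage, which is delivered to the membrane at the rate $a(x)$.

We call the release law $a$ \emph{admissible} if it is smooth and
nondecreasing on $[0,\infty)$, satisfies $a(0)=0<a(x)$ for $x>0$, and
tends to infinity at most polynomially. All laws below are admissible. We
say that $a$ is \emph{of convex type} if $1/a$ is convex on $(0,\infty)$.
The exponential adaptation of \cite{u2011} is $a(x)=x/\tau_{\rm a}$. It is
of convex type, as are the laws $a(x)\propto x^n$ and all concave laws.

Let $y_n>0$ be the value of $x$ just before the $n$th spike, so that the
$n$th ISI starts from $\varepsilon_n=y_n+\alpha$. Write $b(x)=\mu-a(x)$
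for the net drift. It may be negative, but it never decreases during an
ISI. The duration of the ISI, the charge released during it, and the
displacement due to the drift are
\begin{equation}\label{defs}
 \tau_n=\int_{y_{n+1}}^{y_n+\alpha}\frac{dx}{a(x)},\qquad
 Q_n=y_n+\alpha-y_{n+1},\qquad B_n=\mu\tau_n-Q_n .
\end{equation}
The rest of the distance to threshold, $L-B_n$, is the increment of
$\sqrt{2D}\,W$ over the ISI. For a single interval we drop the index and
write $y=y_n$, $y'=y_{n+1}$, and $\Delta=y'-y$.

\subsection{Stationary state and charge balance}

We first check that the Markov chain $y_n$ has a unique stationary law
with enough moments. The released charge lies between $0$ and
$\varepsilon$. Hence $\tau$ lies between the times at which
$\mu t+\sqrt{2D}\,W_t$ first reaches $L$ and $L+\varepsilon$, and its
conditional moments grow at most polynomially in $\varepsilon$. If
$\tau^0$ is the first of these two times, then
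$Q\ge\min\{\varepsilon/2,\,a(\varepsilon/2)\tau^0\}$, which diverges as
$\varepsilon\to\infty$. For every $c>0$, the function $U(y)=e^{cy}$ and
the transition operator $P$ therefore satisfy $PU\le U/2+C$ for some $C$.

By Girsanov's formula, a path that reaches threshold at time $t$ has
weight $\exp[\int_0^t b\,dV/2D-\int_0^t b^2ds/4D]$ relative to driftless
motion. Integration by parts gives
\[
 \int_0^t b\,dV=b(\varepsilon)L+\int_0^t(V_{\rm thr}-V)\,db
 \ \ge\ b(\varepsilon)L .
\]
So the density of $\tau$ has a positive lower bound on compact subsets of
$(0,\infty)$, uniformly for bounded $y$. The same then holds for the
density of $y'$ on $[\alpha/4,\alpha/2]$.

Harris' theorem \cite{harris} states that if $PU\le U/2+C$ with $U\ge1$,
and $P$ dominates a fixed nonzero measure on each sublevel set of $U$,
then there is a unique stationary law. Under this law $U$ is integrable,
and $|P^ng-\av g|\le C'r^nU$ with $r<1$ whenever $|g|\le U$. It follows
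that $y$ has all exponential moments, that $\tau$ has all moments, and
that $\Cov(\tau_0,y_n)\to0$ geometrically. From now on, unlabeled brackets
denote stationary averages.

Equation~(\ref{defs}) contains the familiar charge balance of a perfect
integrator,
\begin{equation}\label{balance}
 \mu\tau_n+y_{n+1}=B_n+y_n+\alpha .
\end{equation}
By Wald's identities, $B_n$ has mean $L$ given everything before the
$n$th ISI, and its variance is $\sigma^2=2D\bar\tau$, where
$\bar\tau=\av\tau$. Averaging Eq.~(\ref{balance}) gives
$f_{\rm ss}=1/\bar\tau=\mu/(L+\alpha)$, whereas $f_0=\mu/L$. We shall use
\begin{equation}
 F=\frac{\alpha}{L+\alpha},\qquad
 \beta=\frac\alpha L=\frac{F}{1-F},\qquad
 \bar a=\frac{\alpha}{\bar\tau}=F\mu,\qquad
 v=\frac{L}{\bar\tau}=\mu-\bar a=\frac{\mu}{1+\beta}.
\end{equation}

Put $S=\Var\tau$ and $K=-\Cov(\tau,y')$. Summing Eq.~(\ref{balance}) over
$n=1,\dots,N$ and taking the covariance with $\tau_0$, we obtain
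$\mu S\sum_{k=1}^N\rho_k=-K-\Cov(\tau_0,y_{N+1})$. Equating the variances
of the two sides of Eq.~(\ref{balance}) gives $\mu^2S-2\mu K=\sigma^2$.
Therefore
\begin{equation}\label{sum}
 \Sigma=-\frac{K}{\mu S},\qquad 1+2\Sigma=\frac{\sigma^2}{\mu^2S}.
\end{equation}
Two more identities follow by taking the covariance of
Eq.~(\ref{balance}) with $\tau$, and by computing the variance of
$\Delta=B-\mu\tau+\alpha$:
\begin{align}
 K&=\mu S-\Cov(\tau,B)-\Cov(\tau,y),\label{K1}\\
 \mu K&=\mu\Cov(\tau,B)-\sigma^2+\tfrac12\av{\Delta^2}.\label{K2}
\end{align}
Each of them will yield one lower bound on $\Sigma$.

\subsection{Statistics of the adaptation variable}

The stationary law of $y$ is not known explicitly. We derive three
inequalities from the fact that $y$ and $y'$ share it.

Let $g\ge0$ be nondecreasing and of polynomial growth, and let $H$ be
nondecreasing and Lipschitz. Whatever the order of $y$ and $y'$,
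\[
 [H(y)-H(y')]\,g(y')\le\int_{y'}^{y}g\,dH ,
\]
and the right-hand side has mean zero. This is a form of the classical
rearrangement inequality \cite{hlp}; stationarity is used in a similar
spirit in stochastic approximation \cite{pflug}. The choice $H(y)=y$ gives
\begin{equation}\label{R1}
 \av{Q\,g(y')}\le\alpha\av{g(y')}.
\end{equation}
Next we take $H(y)=\int_\alpha^{y+\alpha}dx/a(x)$, so that
\begin{equation}\label{hdef}
 \tau=H(y)-H(y')+h(y'),\qquad h(y)=\int_y^{y+\alpha}\frac{dx}{a(x)} .
\end{equation}
This shows that $h(y')$ has mean $\bar\tau$ and finite moments. Since $h$
is nonincreasing, $\Cov[h(y'),g(y')]\le0$, and we conclude that
\begin{equation}\label{R2}
 \av{\tau\,g(y')}\le\bar\tau\av{g(y')}.
\end{equation}

The third inequality is
\begin{equation}\label{R3}
 \bar aK\ge\kappa\av{\Delta^2},\qquad
 \kappa=\begin{cases}1/4&\text{for every admissible law,}\\
 3/8&\text{for laws of convex type.}\end{cases}
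\end{equation}
To prove it, note that $h$ is continuous, with $h(0^+)=\infty$ and
$h(\infty)=0$. We can thus fix $y_*$, independent of $D$, with
$h(y_*)=\bar\tau$. Set $d=y-y_*$, $d'=y'-y_*$, and
\[
 J(d,d')=\int_{y_*+d'}^{y_*+\alpha+d}\omega(x)\,dx
 =\bar a(\tau-\bar\tau)+\Delta,\qquad \omega=\frac{\bar a}{a}-1 .
\]
Because $\av{d'\Delta}=\av{\Delta^2}/2$, we have
$\av{d'J}=\av{\Delta^2}/2-\bar aK$. It is therefore enough to show that
$d'J\le(1/2-\kappa)\Delta^2$ for every realization.

The function $\omega$ is nonincreasing and larger than $-1$, and
$J(0,0)=0$. The average of $\omega$ over an interval cannot increase when
the endpoints move to the right. Hence $d'J\le0$ whenever $dd'\ge0$.
Suppose that $dd'<0$, and put $p=|d|$ and $q=|d'|$, so that
$|\Delta|=p+q$. From $J(0,-q)\ge0$ and $\omega>-1$ we get $J(p,-q)\ge-p$.
Likewise, $J(0,q)\le0$ gives $J(-p,q)\le p$. In both cases
$d'J\le pq\le\Delta^2/4$, which gives $\kappa=1/4$.

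If $\omega$ is convex, its average over an interval with a fixed midpoint
is a nondecreasing function of the length. Thus $J(s,-s)\ge0$ for
$0<s<y_*$, and $J(-s,s)\le0$ for $0<s<\alpha/2$. Note that $q<y_*$ when
$d'<0$, and $p+q<\alpha$ when $d'>0$. If $p\le q$, moving one endpoint of
a symmetric interval shows that $J(p,-q)\ge0$ and $J(-p,q)\le0$, so
$d'J\le0$. If $p>q$, comparison with the symmetric interval $s=q$ gives
$J(p,-q)\ge-(p-q)$ and $J(-p,q)\le p-q$. Then
\[
 d'J\le q(p-q)=\tfrac18\left[(p+q)^2-(p-3q)^2\right]\le\tfrac18\Delta^2,
\]
which gives $\kappa=3/8$ and completes the proof of Eq.~(\ref{R3}).

\subsection{Statistics of a single interval}

Consider a passage that starts at a distance $\ell>0$ from threshold with
adaptation $x>0$. We denote averages over it by $\av\cdot_{\ell,x}$, its
duration by $\tau$, and the final adaptation by $y'$. Let
$T(\ell,x)=\av\tau_{\ell,x}$. Then $T(0^+,x)=0$ and, for $\delta>0$,
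\begin{gather}
 \ell/\mu\le T(\ell,x)\le(\ell+x)/\mu,\label{T1}\\
 T(\ell,x)\le T(\ell,x+\delta)\le T(\ell+\delta,x),\label{T2}\\
 T(\ell+\delta,x)-T(\ell,x)=\av{T(\delta,y')}_{\ell,x}.\label{T3}
\end{gather}
Equation~(\ref{T1}) follows from Wald's identity. For Eq.~(\ref{T2}), two
solutions of $\dot x=-a(x)$ that start $\delta$ apart stay ordered and do
not separate, so their released charges differ by an amount between $0$
and $\delta$ at all times. For Eq.~(\ref{T3}), we drive the passages from
$\ell$ and $\ell+\delta$ with the same noise. When the first one ends, the
second is in the state $(\delta,y')$.

Along each noise path $y'$ decreases with $\ell$. Equations~(\ref{T2}) and
(\ref{T3}) then show that $T$ is concave in $\ell$. In the coordinates
$\ell+x$ and $\int dx/a$, the dynamics is a Brownian motion with constant
drift together with a clock. Interior regularity for the heat equation
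therefore makes $T$ smooth for $\ell,x>0$, as well as any locally bounded
average of a function of $y'$. The derivative $Z=\partial_\ell T$
satisfies $1/\mu\le Z\le T/\ell$, and the backward equation reads
$D\,\partial_\ell Z-bZ-a\,\partial_xT=-1$. Since $\partial_\ell Z\le0$ and
$\partial_xT\ge0$,
\begin{equation}\label{pde}
 0\le-D\,\partial_\ell Z\le1-bZ\le aZ .
\end{equation}

The central quantity is
\[
 z(x)=Z(0^+,x)=\lim_{\delta\to0}\frac{T(\delta,x)}{\delta},
\]
the mean delay per unit of inhibition applied at threshold. It is a
finite-noise counterpart of the final value of the phase-response curve
used in \cite{sl}. By Eq.~(\ref{T2}), $z$ is nondecreasing. By
Eq.~(\ref{pde}), $Ze^{a\ell/D}$ is nondecreasing in $\ell$. Evaluating it
at $\ell=D/a$ and using Eq.~(\ref{T1}), we find
$z(x)\le e\,[1+xa(x)/D]/\mu$, so $z$ has polynomial growth. Letting
$\delta\to0$ in Eq.~(\ref{T3}) and $\ell\to0$ in Eq.~(\ref{pde}) yields
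\begin{equation}\label{zprop}
 Z(\ell,x)=\av{z(y')}_{\ell,x},\qquad b(x)z(x)\le1 .
\end{equation}

We now return to a full ISI, with time and $W$ counted from its start, and
we abbreviate $z=z(y')$. The drift is largest at the end of the interval,
so for every realization
\begin{equation}\label{path}
 B\le b(y')\,\tau,\qquad Bz\le\tau .
\end{equation}
Let $m(y)=T(L,y+\alpha)$ be the conditional mean of the ISI. We apply
It\^o's formula to $T$ until the distance to threshold equals $\delta$,
and let $\delta\to0$. This gives
\[
 \tau-m(y)=-\sqrt{2D}\int_0^\tau Z_t\,dW_t,\qquad
 B-L=-\sqrt{2D}\,W_\tau ,
\]
where $Z_t=Z(\ell_t,x_t)$. By Eq.~(\ref{zprop}), $Z_t$ is the conditional
mean of $z$ given the path up to time $t$. The It\^o isometry and Jensen's
inequality, followed by the stationary average over $y$, give
\begin{equation}\label{iso}
 \Cov(\tau,B)=2D\av{\tau z},\qquad
 \av{\Var(\tau|y)}=2D\Big\langle\int_0^\tau Z_t^2\,dt\Big\rangle
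 \le2D\av{\tau z^2}.
\end{equation}

Finally, we need to control $z^2$. Let $\Phi(\ell,x)=\av{z^2}_{\ell,x}$.
The coupling used for Eq.~(\ref{T3}) and Jensen's inequality give
\[
 \Phi(\ell+\delta,x)=\av{\Phi(\delta,y')}_{\ell,x}
 \ge\av{Z(\delta,y')^2}_{\ell,x}.
\]
Moreover, by Eq.~(\ref{pde}),
\[
 z^2-Z(\delta,y')^2\le2z\,[z-Z(\delta,y')]
 \le\frac{2z}{D}\int_0^\delta[1-b(y')Z(s,y')]\,ds .
\]
All these quantities are bounded, because $y'\le x$. Dividing by $\delta$
and letting $\delta\to0$, we obtain
\begin{equation}\label{phi}
 -D\,\partial_\ell\Phi(\ell,x)\le2\av{z\,[1-b(y')z]}_{\ell,x}.
\end{equation}
Given $y$, the process $\Phi(\ell_t,x_t)$ is a bounded martingale that
converges to $z^2$ as $t\to\tau$. Hence
$z^2-\Phi(L,y+\alpha)=-\sqrt{2D}\int_0^\tau\partial_\ell\Phi\,dW$. We
multiply by $L-B=\sqrt{2D}\,W_\tau$ and use the isometry,
Eq.~(\ref{phi}), and Eq.~(\ref{path}), in this order:
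\[
 \av{(L-B)z^2}=-2D\Big\langle\int_0^\tau\partial_\ell\Phi\,dt\Big\rangle
 \le4\av{\tau z\,[1-b(y')z]}\le4\av{\tau z}-4\av{Bz^2}.
\]
We have thus arrived at
\begin{equation}\label{key}
 \av{(L+3B)\,z^2}\le4\av{\tau z}.
\end{equation}

\section{Results}

\subsection{Lower bound for moderate adaptation}\label{moderate}

The ISI variance splits into a part generated within the interval and a
part inherited from the past,
\[
 S=\av{\Var(\tau|y)}+\Var m(y).
\]
We compare these two parts with the two covariances in Eq.~(\ref{K1}).

Assume that $F\le1/4$, that is, $\beta\le1/3$. We use $\mu\tau=B+Q$, then
Eq.~(\ref{R1}) with $g=z^2$, and then Eqs.~(\ref{key}) and (\ref{path}):
\begin{align}
 \mu\av{\tau z^2}&\le\av{(B+\alpha)z^2}
 =\beta\av{(L+3B)z^2}+(1-3\beta)\av{Bz^2}\nonumber\\
 &\le4\beta\av{\tau z}+(1-3\beta)\av{\tau z}
 =(1+\beta)\av{\tau z}.\label{third}
\end{align}
This is the only step that needs $\beta\le1/3$. Together with
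Eq.~(\ref{iso}) and $v=\mu/(1+\beta)$, it gives
\begin{equation}\label{within}
 v\,\av{\Var(\tau|y)}\le\Cov(\tau,B).
\end{equation}

For the inherited part, Eq.~(\ref{T2}) and the concavity of $T$ imply
\[
 0\le m(y+\delta)-m(y)\le\frac{\delta}{L}\,m(y).
\]
The function $m$ is continuous and has mean $\bar\tau$, so
$m(y_\circ)=\bar\tau$ for some $y_\circ$. We apply the last inequality to
the pair $y,y_\circ$. At the smaller of these two points
$m\le\bar\tau=L/v$. Hence $m(y)-\bar\tau$ lies between $0$ and
$(y-y_\circ)/v$, and
$v\,[m(y)-\bar\tau]^2\le[m(y)-\bar\tau](y-y_\circ)$. On averaging,
\begin{equation}\label{between}
 v\Var m(y)\le\Cov(\tau,y).
\end{equation}

Inserting Eqs.~(\ref{within}) and (\ref{between}) in Eq.~(\ref{K1}), we
find $K\le(\mu-v)S=F\mu S$. By Eq.~(\ref{sum}), this is $\Sigma\ge-F$.

\subsection{Stronger adaptation}

For arbitrary $F$ we use Eq.~(\ref{K2}) instead. Equation~(\ref{zprop})
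and $Z\le T/\ell$ give $\av z\le\bar\tau/L=1/v$. By Eqs.~(\ref{iso}) and
(\ref{R2}),
\[
 \Cov(\tau,B)=2D\av{\tau z}\le2D\bar\tau\av z\le\sigma^2/v .
\]
Together with Eq.~(\ref{R3}), this turns Eq.~(\ref{K2}) into
$\mu K\le\beta\sigma^2+F\mu K/(2\kappa)$. We divide by $\mu^2S$, use
Eq.~(\ref{sum}), and multiply by $1-F$:
\begin{equation}\label{strong}
 -\Sigma\left[1+F-\frac{F(1-F)}{2\kappa}\right]\le F .
\end{equation}
For $\kappa=1/4$ the bracket is $1-F+2F^2\ge7/8$. For $\kappa=3/8$ it is
$1+F(4F-1)/3$, which is positive, and is at least $1$ precisely when
$F\ge1/4$. For laws of convex type, Eq.~(\ref{strong}) therefore takes
over exactly where Sec.~\ref{moderate} stops. Finally, $\av{\Delta^2}>0$,
so Eq.~(\ref{R3}) gives $\Sigma<0$. We have proved the following.

\begin{theorem}\label{thm1}
Consider the stationary neuron of Eq.~(\ref{sde}), with an admissible
release law and any $\mu,D,L,\alpha>0$. Then $-1/2<\Sigma<0$, and:

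(i) If $F\le1/4$, then $\Sigma\ge-F$.

(ii) For every $F$, $\Sigma\ge-F/(1-F+2F^2)\ge-8F/7$.

(iii) If the law is of convex type, in particular if adaptation is
exponential, then for every $F$
\begin{equation}\label{convexbound}
 \Sigma\ge-\min\left\{F,\ \frac{3F}{3-F+4F^2}\right\}.
\end{equation}
\end{theorem}

\subsection{Release laws that approach the bound}

We now show that the bound $-F$ cannot be raised. The underlying
linearization is that of \cite{sfbl,sl}. We need it for a general release
law, and we need only a one-sided version, which can be proved without
assuming that the noiseless firing pattern is stable.

Fix $\mu$, $L$, $\alpha$, and the law $a$. Let
\[
 a_-=a(y_*),\qquad a_+=a(y_*+\alpha),\qquad u_\pm=\frac{\mu}{a_\pm}-1,
\]
and suppose that $a_-<a_+$. Since $h(y_*)=\alpha/\bar a$, we have
$a_-<\bar a<a_+$. Therefore $u_->0$ and $\theta=u_+/u_-<1$. We claim that
\begin{equation}\label{weak}
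 \liminf_{D\to0}\frac{1}{1+2\Sigma}\ \ge\
 \begin{cases}
 1+\dfrac{2}{u_-}+\dfrac{2}{u_-(u_-+u_+)}&\text{if }u_-+u_+>0,\\[2ex]
 \infty&\text{if }u_-+u_+\le0 .
 \end{cases}
\end{equation}

By Eq.~(\ref{sum}), $1/(1+2\Sigma)=\mu^2S/\sigma^2$. Suppose that its
lower limit is finite, and take a sequence $D\to0$ that realizes it. Along
this sequence, $(\tau-\bar\tau)/\sigma$ and
$\Delta/\sigma=[B-L-\mu(\tau-\bar\tau)]/\sigma$ are bounded in mean
square. Equation~(\ref{hdef}) gives
\[
 |h(y')-\bar\tau|\le|\tau-\bar\tau|+|\Delta|/a(\alpha).
\]
The function $h$ is monotone, and $h'(y_*)=1/a_+-1/a_-<0$. It follows that
the laws of $d'/\sigma$, and so also those of $d/\sigma$, are tight.

Next, $(L-B)/\sigma=W_\tau/\sqrt{\bar\tau}$ and
$\av{(W_\tau-W_{\bar\tau})^2}=\av{|\tau-\bar\tau|}\to0$, while
$W_{\bar\tau}$ is independent of $y$. Along a subsequence, therefore,
$(d,d',L-B)/\sigma$ converges in law to a triple $(\eta,\eta',G)$. Here
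$\eta$ and $\eta'$ have the same law, and $G$ is a standard Gaussian
variable independent of $\eta$. The quantity
$B=\int_{y'}^{y+\alpha}(\mu/a-1)\,dx$ equals $L$ at $d=d'=0$. Expanding it
to first order gives
\[
 G=u_-\eta'-u_+\eta .
\]
The characteristic function of $\eta$ thus satisfies
$\chi(s)=\chi(\theta s)\exp(-s^2/2u_-^2)$.

If $\theta\le-1$, iteration gives $\chi(s)=0$ for all $s\ne0$. This is
impossible, which proves the second case of Eq.~(\ref{weak}). If
$|\theta|<1$, iteration shows that $\eta$ is a centered Gaussian variable
with variance $1/(u_-^2-u_+^2)$. Then $\mu(\tau-\bar\tau)/\sigma$
converges in law to
\[
 -G-(\eta'-\eta)=-(1+1/u_-)\,G+(1-\theta)\,\eta ,
\]
whose variance is the expression in the first case of Eq.~(\ref{weak}).
Fatou's lemma completes the proof of the claim.

We can prescribe any values $0<a_-<\bar a<a_+$ by means of a
\emph{two-rate law}. Let $a$ rise smoothly from $0$ to $a_-$ on
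$[0,\alpha/2]$. Let it then stay constant up to $3\alpha$, except for one
narrow smooth step from $a_-$ to $a_+$ inside $(\alpha,2\alpha)$. Beyond
$3\alpha$ we continue it in any admissible way. As the step is moved
across $(\alpha,2\alpha)$, the average of $1/a$ over this interval varies
continuously from nearly $1/a_+$ to nearly $1/a_-$. At some position it
equals $1/\bar a$, and then $y_*=\alpha$.

Now let $a_-\uparrow\bar a$ and $a_+\to\infty$, so that
$u_-\downarrow1/\beta$ and $u_+\downarrow-1$. If $\beta<1$, the right-hand
side of Eq.~(\ref{weak}) tends to
\[
 1+2\beta+\frac{2\beta^2}{1-\beta}=\frac{1+\beta}{1-\beta}
 =\frac1{1-2F}.
\]
If $\beta=1$ it diverges, and if $\beta>1$ it is eventually infinite.
Combining this with Theorem~\ref{thm1}, we obtain our second result.

\begin{theorem}\label{thm2}
Fix $\mu,L,\alpha>0$, and let $\Sigma_{\inf}$ be the infimum of $\Sigma$
over all admissible release laws and all $D>0$. Then
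\begin{equation}\label{floor}
 \begin{aligned}
 \Sigma_{\inf}&=-F&&\text{for }0<F\le1/4,\\
 -\frac{F}{1-F+2F^2}\le\Sigma_{\inf}&\le-F&&\text{for }1/4<F<1/2,\\
 \Sigma_{\inf}&=-1/2&&\text{for }1/2\le F<1 .
 \end{aligned}
\end{equation}
The upper bounds are obtained from two-rate laws at weak noise.
\end{theorem}

The mechanism of the example is simple. During most of an ISI the current
is close to its mean $\bar a$. If the interval ends too early by a time
$\delta$, an excess charge $\bar a\delta$ is left in the store. The fast
rate delivers all of it right after the next reset, and the neuron needs
an extra time $\bar a\delta/v=\beta\delta$ to recover. Short and long
intervals thus alternate, with a gain $\beta$ that reaches $1$ at $F=1/2$.

Equation~(\ref{weak}) also applies to exponential adaptation. There
$a_+-a_-=\alpha/\tau_{\rm a}$, so $u_\pm\to1/\beta$ as
$\tau_{\rm a}\to\infty$, and the right-hand side tends to $(1+\beta)^2$.
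This is the value that corresponds to Eq.~(\ref{sllimit}). Hence, for the
model of \cite{u2011},
\begin{equation}\label{expo}
 -\min\left\{F,\ \frac{3F}{3-F+4F^2}\right\}
 \le\inf_{D,\tau_{\rm a}}\Sigma\le-F+\frac{F^2}{2}.
\end{equation}
The two sides differ by a factor smaller than $1.16$ for every $F$. No
noise intensity can therefore carry exponential adaptation more than
$16\%$ beyond the weak-noise, high-rate value.

\subsection{Spike-count variance}

By Eqs.~(\ref{fano}) and (\ref{sum}), the asymptotic spike-count variance
per unit time is
\begin{equation}\label{count}
 \frac{S}{\bar\tau^3}\,(1+2\Sigma)=\frac{2D}{(L+\alpha)^2}.
\end{equation}
This is an elementary consequence of charge balance, and its first-order
expansion is Eq.~(35) of \cite{u2011}. The compensation observed there is
thus exact, for every release law. What the law and the noise can change
is how the variance is divided between the two factors on the left.

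Shuffling the ISIs removes the second factor and leaves $S/\bar\tau^3$.
Suppose that $\alpha\le L/3$, or that $\alpha<L$ and the law is of convex
type. Theorem~\ref{thm1} then gives
\begin{equation}\label{shuffle}
 \frac{2D}{(L+\alpha)^2}<\frac{S}{\bar\tau^3}
 \le\frac{2D}{L^2-\alpha^2}.
\end{equation}
To first order in $\alpha$, the two ends are the adapted and the unadapted
variances, between which the shuffled curves run in Fig.~6 of
\cite{u2011}. For $\alpha\le L/3$, Theorem~\ref{thm2} shows that the upper
end is the best possible among admissible laws. It exceeds the unadapted
value $2D/L^2$. With a two-rate law, then, the single-interval statistics
can work against the reduction of the count variance, and correlations
account for more than all of it.

\section{Discussion and concluding remarks}

We have bounded the summed ISI correlations of a perfect IF neuron by its
degree of adaptation. Both quantities can be measured from spike times
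alone, and the bounds involve neither the noise intensity nor a time
constant. For exponential adaptation, a measured sum $\Sigma$ is
compatible with the model only if the firing rate adapts by at least the
fraction $|\Sigma|$. For an arbitrary admissible law, the required
fraction is at least $7|\Sigma|/8$.

The results also show how far the perturbative picture extends. The
infimum of $\Sigma$ is $-\alpha/L$ to first order, both for exponential
adaptation and over all admissible laws, in agreement with the high-rate
regime of \cite{u2011}. At second order, two-rate laws go beyond
Eq.~(\ref{sllimit}), and the dependence on the time course becomes large
at realistic strengths. At $F=1/2$, exponential adaptation always has
${\rm FF}_\infty\ge{\rm CV}^2/7$, whereas a two-rate law can make
${\rm FF}_\infty/{\rm CV}^2$ arbitrarily small. For laws of convex type
this ratio stays bounded away from zero at every fixed $F<3/4$.

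Two gaps remain. For general laws with $1/4<F<1/2$ we have not determined
the infimum exactly. We expect it to be $-F$, and it would suffice to
extend Eq.~(\ref{within}) to this range. For exponential adaptation we
expect the upper end of Eq.~(\ref{expo}) to be the true infimum, but we
have not proved this either. Our arguments also rely on the absence of a
leak, through Eqs.~(\ref{balance}) and (\ref{T3}), and on the ordering of
a single adaptation variable, through Eqs.~(\ref{R1})--(\ref{R3}). They
make no claim about leaky neurons or about adaptation carried by several
variables.

\end{document}
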